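# Uniformly Monotone Diagonal Subdifferential Operators in Nonreflexive Spaces

Claude

*Autonomous unpublished manuscript*

A Banach space which carries a continuous convex function with uniformly monotone subdifferential is superreflexive. We show that this fails for diagonal subdifferentials of equilibrium bifunctions, and we locate the exponent at which it starts to fail. For every $q>3$ there are a nonreflexive Banach space $\mathbb X$ and an operator $T:\mathbb X\to\mathbb X^*$, Hölder continuous on bounded sets, such that $\langle Tx-Ty,x-y\rangle\ge\|x-y\|^q$. The space has no equivalent strictly convex norm, and the range of $T$ is not dense. Conversely, suppose that a ball of a Banach space carries a bounded uniformly pseudomonotone operator. If the modulus is not $O(t^3)$ at zero, or if the operator is 3–cyclically pseudomonotone, then the space is superreflexive. The case $q=3$ remains open.

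*Keywords:* Equilibrium problem, diagonal subdifferential, uniformly monotone operator, pseudomonotone operator, superreflexive space

*2020 Mathematics Subject Classification:* 47H05, 46B03, 46B10, 49J40

## 1. Introduction

Let $\mathbb X$ be a real Banach space and let $f:\mathbb X\times\mathbb X\to\mathbb R$ be an equilibrium bifunction, that is, $f(x,x)=0$ for all $x$. Given a nonempty closed convex set $C$, the problem $\mathrm{EP}(f,C)$ asks for $\bar x\in C$ with $f(\bar x,y)\ge0$ for all $y\in C$. If $f(x,\cdot)$ is convex and continuous, this is the variational inequality for the diagonal subdifferential operator
$$T_f(x)=\partial f(x,\cdot)(x).$$
Every single–valued operator $T$ arises in this way, from $f(x,y)=\langle Tx,y-x\rangle$.

Much of the work on $T_f$ shows that it behaves like the subdifferential of one function, although the function being differentiated depends on the point. Its maximal monotonicity was studied in [10, 13]. Castellani and Giuli [6] treated locally Lipschitz pseudoconvex bifunctions by means of the Clarke subdifferential. They proved that $T_f$ inherits pseudomonotonicity and cyclic pseudomonotonicity from $f$. Under the latter property and upper sign continuity, they described the solution set just as for a minimization problem.

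We ask whether the analogy extends to the assumptions that make a problem well posed. For minimization problems these assumptions restrict the space. A continuous convex function with uniformly monotone subdifferential is uniformly convex [21], and such functions exist only on superreflexive spaces [4]. A bounded linear strongly monotone operator even defines an equivalent inner product. Does a nonlinear uniformly monotone operator force reflexivity, or at least the existence of a strictly convex norm? Can reflexivity be omitted from the existence theorems for uniformly monotone equilibrium problems?

The answers depend on the exponent. Call an operator *$q$–monotone* if, for some $c>0$,
$$\langle x^*-y^*,x-y\rangle\ge c\|x-y\|^q$$
on its graph. Call a bifunction $q$–monotone if $f(x,y)+f(y,x)\le-c\|x-y\|^q$. Strong monotonicity is the case $q=2$.

For every $q>3$ we construct an everywhere defined $q$–monotone operator, Hölder continuous on bounded sets, on a nonreflexive space. On this space every lower semicontinuous quasiconvex function is constant on some nontrivial segment (Theorem 3.2). Thus no continuous convex objective there has at most one minimizer on every segment, whereas our variational inequality has at most one solution on every convex set.

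For $q<3$, on the other hand, an everywhere defined $q$–monotone operator forces superreflexivity. More generally, we prove this for bounded uniformly pseudomonotone operators on a ball whose modulus is not $O(t^3)$. Under 3–cyclic pseudomonotonicity any modulus suffices (Theorem 4.4). No continuity is assumed in these statements. Section 5 draws the consequences for equilibrium problems. We do not decide whether a nonreflexive space can carry an everywhere defined 3–monotone operator. To our knowledge, neither the example nor the superreflexivity theorem has appeared before.

The spaces we use are those of Pisier and Xu [18]. Following James's discovery of nonreflexive spaces with nontrivial type [15], they computed the type and cotype of these spaces. The new ingredient is a skew–symmetric bifunction $f$ for which $f(u,\cdot)$ is strongly convex in a seminorm that depends on $u$. Each seminorm may be very degenerate, but those attached to $u$ and $v$ together control $u-v$.

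We end the introduction with some notation. We write $p'=p/(p-1)$, and $B_E$ for the closed unit ball of a normed space $E$. In Sections 2 and 3 the letters $c$ and $C$ denote positive constants which may depend on the exponents but never on the dimension $n$. We shall use the following two classical results.

**Theorem 1.1 (Ky Fan [9]).** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $f:K\times K\to\mathbb R$ be continuous, convex in the second variable and zero on the diagonal. Then $\mathrm{EP}(f,K)$ has a solution.*

**Theorem 1.2 (James [14]).** *If $\mathbb X$ is not superreflexive, then for every $n$ there are $e_1,\dots,e_n\in B_{\mathbb X}$ and $e_1^*,\dots,e_n^*\in B_{\mathbb X^*}$ such that $\langle e_j^*,e_i\rangle=1/2$ for $j\le i$ and $\langle e_j^*,e_i\rangle=0$ for $j>i$.*

## 2. Diagonal subdifferentials on spaces of bounded variation

We regard $u\in\mathbb R^n$ as a function on $\{1,\dots,n\}$ and put $u(0)=0$. For $\lambda>0$ let
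$$du(i)=u(i)-u(i-1),\qquad V(u)=\sum_{i=1}^n|du(i)|,\qquad V_\lambda(u)=\min\{V(z):\|u-z\|_\infty\le\lambda\}.$$
The quantity $V_\lambda(u)$ is convex in $u$ and nonincreasing in $\lambda$. It vanishes for $\lambda\ge\|u\|_\infty$, and
$$\|u\|_\infty-\lambda\le V_\lambda(u)\le V(u),\qquad V_{\lambda+\lambda'}(u+v)\le V_\lambda(u)+V_{\lambda'}(v).$$

**Definition 2.1.** For $1<p<\infty$, the space $E_p^n$ is $\mathbb R^n$ with the norm
$$\|u\|=\Big(\int_0^\infty\lambda^{p-2}V_\lambda(u)\,d\lambda\Big)^{1/p}.$$

This is a norm because its $p$-th power is convex, even, $p$–homogeneous and positive away from zero. The properties of $V_\lambda$ show that $\|u\|^p$ is comparable to $\sum_{k\in\mathbb Z}2^{k(p-1)}V_{2^k}(u)$, and that
$$c\|u\|_\infty^p\le\|u\|^p\le C\|u\|_\infty^{p-1}V(u).\tag{1}$$

We shall need the following known duality:
$$(E_p^n)^*\ \text{is isomorphic to}\ E_{p'}^n,\ \text{with constants independent of } n.\tag{2}$$
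To see it, put $K(t,u)=\min_z\max\{V(z),t\|u-z\|_\infty\}$. Since $K(t,u)>t\lambda$ if and only if $V_\lambda(u)>t\lambda$, we have $\int_0^\infty(K(t,u)/t)^p\,dt=p\|u\|^p$. Hence $E^n_p$ is, up to constants, the real interpolation space $(V,\|\cdot\|_\infty)_{1/p',p}$ of [18]. For a functional $\varphi\in\mathbb R^n$ let $\Phi(i)=\sum_{k>n-i}\varphi(k)$. The norms of $\varphi$ dual to $V$ and to $\|\cdot\|_\infty$ are $\|\Phi\|_\infty$ and $V(\Phi)$, respectively. Now (2) follows from the identities
$$(A_0,A_1)_{\theta,p}^*=(A_0^*,A_1^*)_{\theta,p'}=(A_1^*,A_0^*)_{1-\theta,p'},$$
whose constants do not depend on the couple [2, Theorems 3.4.1 and 3.7.1].

In the next lemma $j$ runs over $\mathbb Z$, and $w^3$ denotes the pointwise cube.

**Lemma 2.2.** *The norm of $E_p^n$ has the following properties.*

(i) *Every $v$ can be written as $v=\sum_jv_j$, where $v_j=0$ for large $j$, $\|v_j\|_\infty\le2^j$ and $\sum_j2^{j(p-1)}V(v_j)\le C\|v\|^p$.*

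(ii) *Let $0\le\beta\le1$ and $2\beta<p-1$. If $w=\sum_jw_j$, where $w_j=0$ for large $j$ and $\|w_j\|_\infty\le2^{j+1}$, then*
$$\|w\|^p\le C\Big(\sum_j2^{j(p-1)}V(w_j)\Big)^{1-\beta}\Big(\sum_j2^{j(p-3)}V(w_j^3)\Big)^{\beta}.$$

**Proof.** (i) Let $z_k$ attain the minimum defining $V_{2^k}(v)$. Then $z_k=0$ for large $k$, and $z_k\to v$ as $k\to-\infty$. The functions $v_j=z_{j-2}-z_{j-1}$ have the required properties, since $V(v_j)\le2V_{2^{j-2}}(v)$.

(ii) The map $s\mapsto\operatorname{sign}(s)(|s|-\lambda)_+$ moves points by at most $\lambda$. Its increments are at most $\lambda^{-2}$ times those of $s\mapsto s^3$. Therefore
$$V_\lambda(w_j)\le\min\{V(w_j),\lambda^{-2}V(w_j^3)\}\le\lambda^{-2\beta}V(w_j)^{1-\beta}V(w_j^3)^\beta .$$
Put $\kappa=p-1-2\beta$ and $a_j=2^{j\kappa}V(w_j)^{1-\beta}V(w_j^3)^\beta$. Choose $\gamma>0$ with $2\beta\gamma<\kappa$, and let $\lambda_{jk}=2^{k-\gamma(j-k)}$. For a constant $C_0$ we have
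$$\Big\|\sum_{j<k}w_j\Big\|_\infty+\sum_{j\ge k}\lambda_{jk}\le C_02^k.$$
Consequently
$$2^{k(p-1)}V_{C_02^k}(w)\le2^{k(p-1)}\sum_{j\ge k}V_{\lambda_{jk}}(w_j)\le\sum_{j\ge k}2^{-(\kappa-2\beta\gamma)(j-k)}a_j .$$
Summing over $k$ gives $\|w\|^p\le C\sum_ja_j$, and Hölder's inequality finishes the proof. $\square$

We now introduce one bifunction for each scale. Put $Q_u(i)=u(i-1)^2+u(i)^2$. For $u,v$ in the cube $K_j=\{u:\|u\|_\infty\le2^j\}$ define
$$f_j(u,v)=2^{j(p-3)}\sum_{i=1}^n\Big[\big(2\cdot4^j-Q_u(i)\big)|dv(i)|-\big(2\cdot4^j-Q_v(i)\big)|du(i)|\Big].$$
Both coefficients in parentheses are nonnegative. Thus $f_j$ is continuous, skew–symmetric and convex in $v$, and
$$f_j(u,0)=-2^{j(p-1)+1}V(u),\qquad f_j(u,v)\le2^{j(p-1)+1}V(v).\tag{3}$$
The operator associated with a saddle function is always monotone. For $f_j$ there is a cubic gain, which we state for the inverse of its diagonal subdifferential.

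**Lemma 2.3.** *For every functional $\varphi$ there is a unique $u=R_j\varphi\in K_j$ such that*
$$\langle\varphi,v-u\rangle\le f_j(u,v),\qquad\forall v\in K_j.\tag{4}$$
*The map $R_j$ is continuous. Moreover, if $w=R_j\varphi-R_j\psi$, then*
$$\langle\varphi-\psi,w\rangle\ge\tfrac23\,2^{j(p-3)}V(w^3).\tag{5}$$

**Proof.** Existence follows from Theorem 1.1. The function $f_j(u,\cdot)$ is the sum of a convex function and of the quadratic form $v\mapsto2^{j(p-3)}\sum_iQ_v(i)|du(i)|$. Apply (4) to $u+t(v-u)$, divide by $t$ and let $t\downarrow0$. This improves (4) to
$$\langle\varphi,v-u\rangle\le f_j(u,v)-2^{j(p-3)}\sum_iQ_{v-u}(i)|du(i)|.$$
Let $v$ be a solution corresponding to $\psi$ and put $w=u-v$. We add the analogous inequality for $\psi$ and use skew–symmetry:
$$\langle\varphi-\psi,w\rangle\ge2^{j(p-3)}\sum_iQ_w(i)\big(|du(i)|+|dv(i)|\big)\ge2^{j(p-3)}\sum_iQ_w(i)|dw(i)|.$$
Since $|a^3-b^3|\le\frac32(a^2+b^2)|a-b|$, we obtain (5). Taking $\psi=\varphi$ gives uniqueness. Finally, $R_j$ has closed graph and takes values in a compact set, so it is continuous. $\square$

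Next we add the scales.

**Theorem 2.4.** *Let $1<p<\infty$, $0<\beta\le1$ and $2\beta<p-1$. There is a continuous monotone map $R:(E_p^n)^*\to E_p^n$ such that, for all $\varphi$ and $\psi$,*
$$\|R\varphi\|\le C\|\varphi\|^{p'-1},\qquad\langle\varphi,R\varphi\rangle\ge c\|\varphi\|^{p'},\tag{6}$$
$$\|R\varphi-R\psi\|^p\le C\big(\|R\varphi\|+\|R\psi\|\big)^{p(1-\beta)}\langle\varphi-\psi,R\varphi-R\psi\rangle^\beta.\tag{7}$$

**Proof.** Taking $v=0$ in (4) gives
$$2^{j(p-1)+1}V(R_j\varphi)\le\langle\varphi,R_j\varphi\rangle.$$
The right-hand side is at most $V(R_j\varphi)\sum_i|\varphi(i)|$. Hence $R_j\varphi=0$ for large $j$, locally uniformly in $\varphi$. Since $\|R_j\varphi\|_\infty\le2^j$, the series $R=\sum_jR_j$ defines a continuous monotone map, and
$$\sum_j2^{j(p-1)}V(R_j\varphi)\le\langle\varphi,R\varphi\rangle.\tag{8}$$
Lemma 2.2(ii) with $\beta=0$ yields $\|R\varphi\|^p\le C\langle\varphi,R\varphi\rangle$, which gives the first inequality in (6).

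Decompose an arbitrary $v$ as in Lemma 2.2(i), apply (4) and (3) to each $v_j$, and sum. We get
$$\langle\varphi,R\varphi\rangle\ge\langle\varphi,v\rangle-C\|v\|^p.$$
Maximizing over $v$ gives the second inequality in (6).

It follows that $\|\varphi\|\le C\|R\varphi\|^{p-1}$, so the right-hand side of (8) is at most $C\|R\varphi\|^p$. Now apply Lemma 2.2(ii) to $w_j=R_j\varphi-R_j\psi$. Estimating the first factor by (8) and the second by (5), we obtain (7). $\square$

For $p>3$ we may take $\beta=1$. Then (7) says that $R^{-1}$ is $p$–monotone, uniformly in $n$.

## 3. Uniformly monotone operators without reflexivity

The operator $R^{-1}$ may be multivalued. We regularize it by applying Theorem 2.4 also in the dual space, in the spirit of Asplund's averaging of norms [1].

**Theorem 3.1.** *Let $3<p<q$ and $E=E_p^n$. There are $\alpha\in(0,1)$ and $C$, independent of $n$, and a map $T_n:E\to E^*$ such that $T_n0=0$ and, for all $x,y\in E$,*
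$$\langle T_nx-T_ny,x-y\rangle\ge\|x-y\|^q,\qquad\|T_nx-T_ny\|\le C(\|x\|+\|y\|)^{q-1-\alpha}\|x-y\|^\alpha.\tag{9}$$

**Proof.** Let $R:E^*\to E$ be given by Theorem 2.4 with $\beta=1$. Apply the same theorem with the exponent $p'$ and $\beta=(p'-1)/4$, and transport the result by (2). With $r=p'/\beta=4p$, we obtain a continuous monotone map $S:E\to E^*$ such that $\langle Sx,x\rangle\ge c\|x\|^p$ and
$$\langle Sx-Sy,x-y\rangle\ge c\|Sx-Sy\|^r\qquad\text{whenever }Sx,Sy\in B_{E^*}.\tag{10}$$

*Step 1: a bounded operator on $E^*$.* For a constant $C_1$, let $A(\varphi)$ be the solution set of the variational inequality for $S-\varphi$ on $C_1B_E$. The operator $A:E^*\rightrightarrows E$ is monotone and upper semicontinuous, with nonempty compact convex values. If $x\in A(\varphi)$, testing with $0$ gives $c\|x\|^p\le\langle\varphi,x\rangle$. Thus $A(0)=\{0\}$. Moreover, we can fix $C_1$, independently of $n$, so that $x$ is an interior point whenever $\|\varphi\|\le1$. In that case $Sx=\varphi$.

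Define
$$A_0(\varphi)=\partial\|\cdot\|_{E^*}(\varphi)+\sum_{l\ge1}2^{-l}A(2^{-l}\varphi).$$
This operator is again monotone and upper semicontinuous, with nonempty compact convex values. Its values lie in $C_2B_E$, where $C_2=1+C_1$, and $A_0(0)=B_E$.

Given $\varphi$ and $\psi$, apply (10) to the first term of the series for which $2^l\ge\|\varphi\|+\|\psi\|$, and use the monotonicity of the other terms. For $a\in A_0(\varphi)$ and $b\in A_0(\psi)$ this gives
$$\langle\varphi-\psi,a-b\rangle\ge c\Big(\frac{\|\varphi-\psi\|}{1+\|\varphi\|+\|\psi\|}\Big)^r.\tag{11}$$

*Step 2: regularization at scale one.* If $x\in(R+A_0)(\varphi)$, then $\langle\varphi,x\rangle\ge c\|\varphi\|^{p'}$ by (6). Thus $R+A_0$ is coercive. It is also upper semicontinuous with nonempty compact convex values, so it is onto by Kakutani's theorem. By (11), the inverse $U=(R+A_0)^{-1}:E\to E^*$ is single–valued. It is monotone, it vanishes on $B_E$, and $\|Ux\|\le C\|x\|^{p-1}$. Since $\|x-RUx\|\le C_2$, inequality (7) gives
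$$\langle Ux-Uy,x-y\rangle\ge c\|RUx-RUy\|^p\ge c\qquad\text{if }\|x-y\|\ge3C_2.\tag{12}$$

Let $\|x\|,\|y\|\le\rho$ with $\rho\ge1$, and put $t=\rho^{1-p}\|Ux-Uy\|$. Then $t\le C$, and (11) gives $ct^r\le\rho^{p-1}t\|x-y\|$. Fix $0<\alpha\le1/(r-1)$ with $p\alpha<q-p$. The two bounds on $t$ imply
$$\|Ux-Uy\|\le C\rho^{(p-1)(1+\alpha)}\|x-y\|^\alpha.\tag{13}$$
This also holds for $\rho<1$, because the left-hand side then vanishes.

*Step 3: all scales.* Put
$$T_nx=\sum_{l\in\mathbb Z}2^{l(q-1)}U(2^{-l}x).$$
On $\rho B_E$ only the terms with $2^l<\rho$ can be nonzero. By (13) the series converges, and for $x,y\in\rho B_E$,
$$\|T_nx-T_ny\|\le C\rho^{(p-1)(1+\alpha)}\|x-y\|^\alpha\sum_{2^l<\rho}2^{l(q-p-p\alpha)}\le C\rho^{q-1-\alpha}\|x-y\|^\alpha.$$
For $x\ne y$ choose $l$ with $3C_2\le2^{-l}\|x-y\|<6C_2$. Every term of the series is monotone, so (12) gives
$$\langle T_nx-T_ny,x-y\rangle\ge c\,2^{lq}\ge c\|x-y\|^q.$$
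It remains to multiply $T_n$ by a constant. $\square$

We can now prove the first main result. The argument for (iii) adapts the interval functions which Haydon, Jayne, Namioka and Rogers [11] used on ordered compact spaces.

**Theorem 3.2.** *For every $q>3$ there are a Banach space $\mathbb X$ and an operator $T:\mathbb X\to\mathbb X^*$, with $T0=0$, such that:*

(i) *$T$ is Hölder continuous on bounded sets, and $\langle Tx-Ty,x-y\rangle\ge\|x-y\|^q$ for all $x,y\in\mathbb X$;*

(ii) *$\mathbb X$ is not reflexive, and the range of $T$ lies in a proper closed subspace of $\mathbb X^*$;*

(iii) *every lower semicontinuous quasiconvex function $F:\mathbb X\to\mathbb R$ is constant on some nontrivial segment. In particular, $\mathbb X$ has no equivalent strictly convex norm.*

**Proof.** Fix $p\in(3,q)$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathbb X$ be the ultraproduct of the spaces $E_p^n$, and let $\mathbb Y$ be the ultraproduct of their duals. Under the pairing $\lim_{\mathcal U}\langle\varphi_n,u_n\rangle$, the space $\mathbb Y$ is a closed norming subspace of $\mathbb X^*$ (see [12]). By (9), the formula $T(u_n)=(T_nu_n)$ defines a map from $\mathbb X$ into $\mathbb Y$ which satisfies (i).

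(ii) For a sequence of integers $\kappa_n\ge1$, let $s_\kappa\in\mathbb X$ be represented by the indicator functions of the sets $\{i:\kappa_n\le i\le n\}$. These functions are bounded in norm by (1). For the constant sequence $k$ we write $s_k$.

Again by (1), the evaluations $(u_n)\mapsto\lim_{\mathcal U}u_n(i)$, $i\in\mathbb N$, form a bounded sequence in $\mathbb X^*$. Let $x^*$ be a weak* cluster point. Then $\langle x^*,s_k\rangle=1$ for every $k$, while $\langle x^*,s_\kappa\rangle=0$ if $\lim_{\mathcal U}\kappa_n=\infty$.

Suppose that $x^*=(\varphi_n)\in\mathbb Y$. Let $\kappa_n$ be the largest $k\le n$ with $\sum_{i\ge k}\varphi_n(i)>1/2$, and put $\kappa_n=1$ if there is none. Then $\lim_{\mathcal U}\kappa_n=\infty$ and $\langle x^*,s_\kappa\rangle\ge1/2$, a contradiction. So $\mathbb Y\ne\mathbb X^*$. The dual of a reflexive space has no proper closed norming subspace, hence $\mathbb X$ is not reflexive.

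(iii) After composing with $\arctan$ we may assume that $F$ is bounded. Call *long interval* a sequence $I=(I_n)$ of nonempty integer intervals $I_n\subseteq\{1,\dots,n\}$ with $\lim_{\mathcal U}|I_n|=\infty$. Write $J\preceq I$ if $\{n:J_n\subseteq I_n\}\in\mathcal U$.

Every decreasing sequence $I^1\succeq I^2\succeq\cdots$ has a lower bound. Indeed, take $J_n=I_n^{k(n)}$, where $k(n)$ is the largest $k\le n$ such that $I_n^1\supseteq\dots\supseteq I_n^k$ and $|I_n^k|\ge k$.

Let $K(I)$ be the convex set of all $(u_n)\in\mathbb X$ such that $du_n$ is a probability vector supported in $I_n$. Put $m(I)=\inf_{K(I)}F$, so that $J\preceq I$ implies $m(J)\ge m(I)$. Choose inductively $I^{k+1}\preceq I^k$ with
$$m(I^{k+1})\ge\sup_{J\preceq I^k}m(J)-1/k,$$
and let $I$ be a lower bound of this sequence. Then $m(J)=m(I)=:m$ for all $J\preceq I$.

For $J\preceq I$, let $x_J\in K(J)$ be the element whose increments are uniform on $J_n$. We claim that $F(x_J)\le m$. Given $k$, split $J$ into consecutive long intervals $J^1,\dots,J^k$ whose lengths differ by at most one for $\mathcal U$–almost all $n$. Pick $y_i\in K(J^i)$ with $F(y_i)\le m+1/k$, and let $y$ be their average. By quasiconvexity, $F(y)\le m+1/k$.

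On $J_n^i$ the representatives of $y$ and $x_J$ take values in $[(i-1)/k,i/k]$, up to an error which tends to zero along $\mathcal U$. Outside $J_n$ they agree, and their difference has variation at most $2$. Thus $\|y-x_J\|^p\le Ck^{1-p}$ by (1). Letting $k\to\infty$, we obtain the claim from lower semicontinuity.

Finally, let $J$ and $J'$ be the two halves of $I$. Then $x_J\ne x_{J'}$ by (1). On the segment $[x_J,x_{J'}]\subseteq K(I)$ we have $F\le m$ by quasiconvexity, and $F\ge m$ by the definition of $m$. $\square$

Every nonreflexive space has a separable nonreflexive subspace. Restricting $T$ and its values to such a subspace, we obtain a separable nonreflexive space with an operator satisfying (i).

## 4. Conditions which force superreflexivity

**Definition 4.1.** Let $\delta:(0,\infty)\to(0,\infty)$ be nondecreasing. An operator $T$ is *uniformly pseudomonotone with modulus $\delta$* if, for $x\ne y$, $x^*\in T(x)$ and $y^*\in T(y)$,
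$$\langle x^*,y-x\rangle\ge0\quad\Longrightarrow\quad\langle y^*,y-x\rangle\ge\delta(\|y-x\|).$$
It is *3–cyclically pseudomonotone* if, for $x_i^*\in T(x_i)$, the inequalities $\langle x_1^*,x_2-x_1\rangle\ge0$ and $\langle x_2^*,x_3-x_2\rangle\ge0$ imply $\langle x_3^*,x_1-x_3\rangle\le0$.

A $q$–monotone operator is uniformly pseudomonotone with modulus $ct^q$. The second property is the case of three points of the cyclic pseudomonotonicity used in [6].

We shall show that, in a space which is not superreflexive, every bounded operator on the unit ball contains a model described by one function of a real variable. Let $\mathcal G$ be the group of increasing piecewise affine homeomorphisms of $[0,1]$, with finitely many pieces. Products in $\mathcal G$ are compositions, and $g'$ denotes the right derivative. We first need discrete measures which transform almost like Lebesgue measure.

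**Lemma 4.2.** *For every finite $G\subset\mathcal G$ and every $\tau>0$ there is a finitely supported probability measure $\mu$ on $[0,1)$ such that*
$$\sup_{0\le t\le1}|\mu([0,t))-t|\le\tau,\qquad\sum_{t\in[0,1)}\big|\mu\{g(t)\}-g'(t)\mu\{t\}\big|\le\tau\quad\forall g\in G.$$

**Proof.** Fix $N\in\mathbb N$ and $\eta>0$ with $2\eta+1/N\le\tau$. Let $\mathcal A$ be the finite set consisting of the affine pieces of the elements of $G$, extended to $\mathbb R$, and of the translations by $k/N$, $0\le k<N$. The group of increasing affine maps of $\mathbb R$ is solvable, hence amenable as a discrete group. By Følner's condition it has a finite subset $\Gamma$ with
$$\sum_{a\in\mathcal A}|a\Gamma\,\triangle\,\Gamma|<\eta|\Gamma|.$$

For a finite set $\Sigma$ of such maps and $s\in\mathbb R$, let $\nu_{\Sigma,s}$ be the sum over $\gamma\in\Sigma$ of the masses $\gamma'$ placed at the points $\gamma(s)$. Then $\int_{\mathbb R}\nu_{\Sigma,s}([0,1))\,ds=|\Sigma|$. So there is $s$ with
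$$\sum_{a\in\mathcal A}\nu_{a\Gamma\triangle\Gamma,s}([0,1))<\eta\,\nu_{\Gamma,s}([0,1)).$$
Let $\nu$ be the multiple of $\nu_{\Gamma,s}$ which gives mass one to $[0,1)$, and let $\mu$ be its restriction to $[0,1)$. Since $\nu_{a\Gamma,s}\{a(t)\}=a'\nu_{\Gamma,s}\{t\}$, we have
$$\sum_{a\in\mathcal A}\ \sum_{t:\,a(t)\in[0,1)}\big|\nu\{a(t)\}-a'\nu\{t\}\big|<\eta.$$
The affine pieces of $g$ give the second assertion. The translations give $|\mu([0,k/N))-k/N|\le2\eta$ for $0\le k\le N$, which implies the first. $\square$

The next lemma applies Ramsey's theorem to the vectors of Theorem 1.2, an idea which goes back to Brunel and Sucheston [5].

**Lemma 4.3.** *Suppose that $\mathbb X$ is not superreflexive, and let $T:B_{\mathbb X}\to\mathbb X^*$ be bounded. There is a bounded measurable function $h$ on $[0,1]$ such that the functional*
$$\Lambda(g)=\int_0^1h(t)\,(g'(t)-1)\,dt$$
*has the following property. For every finite $G\subset\mathcal G$ and every $\tau>0$ there are points $x_g\in B_{\mathbb X}$, $g\in G$, such that for all $g,k\in G$,*
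$$\|x_g-x_k\|\ge\tfrac12\|g-k\|_\infty-\tau,\qquad\big|\langle Tx_g,x_k-x_g\rangle-\Lambda(kg^{-1})\big|\le\tau.$$

**Proof.** Let $\|Tx\|\le M$ on $B_{\mathbb X}$. Fix $G$ and $\tau$, and let $\mu$ be given by Lemma 4.2 for the set $\{kg^{-1}:g,k\in G\}$. Denote its atoms by $t_1<\dots<t_N$ and their masses by $w_i$. Put $D=\{g^{-1}(t_i):g\in G,\ i\le N\}$.

Take the vectors of Theorem 1.2 with $n$ large. For $a=\{a_1<\dots<a_N\}\subseteq\{1,\dots,n\}$ let $x(a)=\sum_iw_ie_{a_i}$. Partition $[-M,M]$ into finitely many intervals of length at most $\tau$. Colour each $N$–set $a$ by the list of intervals containing the numbers $\langle Tx(a),e_{a_i}\rangle$. Colour each $(N+1)$–set $b$ in the same way by the numbers $\langle Tx(b\setminus\{b_i\}),e_{b_i}\rangle$. By Ramsey's theorem, some set of $|D|$ indices is homogeneous for both colourings. Relabel these indices increasingly by $D$, and define
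$$x_g=\sum_iw_i\,e_{g^{-1}(t_i)}.$$

For $s\in D$ we have $\langle e_s^*,x_g\rangle=\frac12\mu([g(s),1))$. The masses $\mu([g(t),1))$, $g\in G$, do not change when $t$ is replaced by the first point of $D\cap[t,1]$, and they all vanish if there is no such point. Therefore
$$\|x_g-x_k\|\ge\tfrac12\sup_t\big|\mu([g(t),1))-\mu([k(t),1))\big|\ge\tfrac12\|g-k\|_\infty-\tau.$$

By homogeneity, $\langle Tx_g,e_s\rangle$ is determined up to $\tau$ by the position of $s$ relative to the points $g^{-1}(t_i)$. This is the position of $g(s)$ relative to the points $t_i$. Hence there is $\psi:[0,1)\to[-M,M]$ such that
$$|\langle Tx_g,e_s\rangle-\psi(g(s))|\le\tau,\qquad g\in G,\ s\in D.$$
Let $\ell=kg^{-1}$. Then $\langle Tx_g,x_k\rangle$ is within $\tau$ of $\sum_iw_i\psi(\ell^{-1}(t_i))=\sum_t\psi(t)\mu\{\ell(t)\}$. By Lemma 4.2,
$$\Big|\langle Tx_g,x_k-x_g\rangle-\int\psi\,(\ell'-1)\,d\mu\Big|\le(M+2)\tau.\tag{14}$$

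Now direct the pairs $(G,\tau)$ by increasing $G$ and decreasing $\tau$. The functions $H(t)=\int_{[0,t)}\psi\,d\mu$ are uniformly bounded and satisfy $|H(t)-H(s)|\le M(|t-s|+2\tau)$. A subnet converges pointwise to an $M$–Lipschitz function. Let $h$ be its derivative, chosen with $|h|\le M$ everywhere. For fixed $\ell$, the integral in (14) is a fixed linear combination of finitely many values of $H$, so it converges to $\Lambda(\ell)$ along the subnet. A sufficiently late term of the subnet provides the required points. $\square$

**Theorem 4.4.** *Let $T$ be an operator with nonempty values and bounded range, defined on a ball of a Banach space $\mathbb X$. Assume that $T$ is uniformly pseudomonotone with modulus $\delta$, and that one of the following holds:*

(i) $\limsup_{t\downarrow0}\delta(t)/t^3=\infty$;

(ii) *$T$ is 3–cyclically pseudomonotone.*

*Then $\mathbb X$ is superreflexive.*

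**Proof.** We may assume that $T$ is single–valued and that the ball is $B_{\mathbb X}$. Suppose that $\mathbb X$ is not superreflexive, and let $h$ and $\Lambda$ be given by Lemma 4.3. We show that both (i) and (ii) fail. The constants below may depend on $h$ and on the auxiliary functions that we fix, but not on $\varepsilon$ or $a$.

*Step 1: an inequality for $\Lambda$.* Let $z$ be the midpoint of two distinct points $x,y$ of the ball. One of the numbers $\langle Tz,x-z\rangle$ and $\langle Tz,y-z\rangle$ is nonnegative. Hence
$$\max\{\langle Tx,x-y\rangle,\langle Ty,y-x\rangle\}\ge\delta(\|x-y\|/2).$$
Put
$$\sigma(g)=-\tfrac12\big(\Lambda(g)+\Lambda(g^{-1})\big),\qquad\chi(g)=\tfrac12\big(\Lambda(g)-\Lambda(g^{-1})\big).$$
Applying Lemma 4.3 to $\{\mathrm{id},g\}$ and letting $\tau\downarrow0$, we obtain
$$\sigma(g)+|\chi(g)|\ge\delta(\|g-\mathrm{id}\|_\infty/8),\qquad g\ne\mathrm{id}.\tag{15}$$

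We say that $g$ is supported in an interval if it is the identity outside that interval. The functionals $\Lambda$, $\sigma$ and $\chi$ are additive on products of maps supported in nonoverlapping intervals. If $h$ were almost everywhere constant on an interval, $\Lambda$ would vanish on all maps supported there. So (15) shows that there is no such interval.

In particular, there is a continuous piecewise affine function $\zeta$, vanishing outside $(1/2,1)$, with $\int h\zeta'=1$. For small $|s|$ the map $k_s=\mathrm{id}+s\zeta$ belongs to $\mathcal G$. We have $k_sk_t^{-1}=\mathrm{id}+(s-t)\,\zeta\circ k_t^{-1}$, and the derivative of $\zeta\circ k_t^{-1}$ differs from $\zeta'$ by $O(|t|)$ in $L^1$. Thus
$$\Lambda(k_sk_t^{-1})=s-t+O(s^2+t^2).\tag{16}$$
Let $\ell\ne\mathrm{id}$ be supported in $[0,1/2]$, with $|\chi(\ell)|$ small. Applying (15) to $\ell k_s$ with $s=-\chi(\ell)$ gives
$$\sigma(\ell)+C\chi(\ell)^2\ge\delta(\|\ell-\mathrm{id}\|_\infty/8),\tag{17}$$
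where $C$ does not depend on $\ell$.

*Step 2: localization.* Let $g\in\mathcal G$, $0<\varepsilon<1/4$ and $0\le a\le1/4$. Define $g^a\in\mathcal G$ by $g^a(t)=a+\varepsilon g((t-a)/\varepsilon)$ on $[a,a+\varepsilon]$ and $g^a(t)=t$ elsewhere. The map $g\mapsto g^a$ is a homomorphism. Since $(g^a)'-1$ has mean zero,
$$|\Lambda(g^a)|\le C\int_0^\varepsilon|h(a+t)-h(a)|\,dt.$$
The boundedness of $h$ and Lebesgue's differentiation theorem now give
$$|\Lambda(g^a)|\le C\varepsilon,\qquad\int_0^{1/4}\Lambda(g^a)^2\,da=o(\varepsilon^2).\tag{18}$$
Write $g^a(t)-t=w(t-a)$, where $w$ is supported in $[0,\varepsilon]$ and $|w|\le\varepsilon$. For $\omega\in C_c^\infty(0,1/4)$ we have
$$\int\omega(a)\Lambda(g^a)\,da=\int h\,(\omega'*w)=\varepsilon^2\int_0^1(g-\mathrm{id})\,\int_0^1h\omega'+O(\varepsilon^3).\tag{19}$$

*Step 3: condition* (i) *fails.* Fix $g\ne\mathrm{id}$ and a nonzero $\omega$ with $0\le\omega\le1$. Put $\delta_\varepsilon=\delta(\varepsilon\|g-\mathrm{id}\|_\infty/8)$. We use the identity $\int_0^1g+\int_0^1g^{-1}=1$, which plays a similar role for symmetric random walks in [7]. It shows that the leading terms of (19) for $g$ and $g^{-1}$ cancel. Hence
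$$\int\omega(a)\sigma(g^a)\,da=O(\varepsilon^3).\tag{20}$$

Let $\varepsilon$ be small. By (17) and (18) we have $\sigma(g^a)\ge-C\varepsilon^2$. If $|a-b|\ge\varepsilon$, then (17) applied to $g^a(g^b)^{-1}$ gives
$$\sigma(g^a)+\sigma(g^b)\ge\delta_\varepsilon-C\big(\chi(g^a)-\chi(g^b)\big)^2.$$
Let $P\subset[0,1/4]$ be a set of points at mutual distances at least $\varepsilon$. Order them by the value of $\chi(g^a)$ and group them into consecutive pairs, leaving out at most one point. These values lie in an interval of length $C\varepsilon$, so the squared differences within the pairs add up to at most $C\varepsilon^2$. Therefore
$$\sum_{a\in P}\sigma(g^a)\ge\big(\tfrac12|P|-1\big)\delta_\varepsilon-C\varepsilon^2.$$
Apply this to $P=\{a\in a_0+\varepsilon\mathbb Z:\omega(a)>t\}$, and integrate over $t\in(0,1)$ and $a_0\in(0,\varepsilon)$. The result is
$$\int\omega(a)\sigma(g^a)\,da\ge\Big(\tfrac12\int\omega-\varepsilon\Big)\delta_\varepsilon-C\varepsilon^3.$$
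Together with (20), this gives $\delta_\varepsilon=O(\varepsilon^3)$. So (i) fails.

*Step 4: condition* (ii) *fails.* We use the mechanism behind nontransitive dice [20]. Since $h$ is not almost everywhere constant on $(0,1/4)$, there is a nonnegative $\omega\in C_c^\infty(0,1/4)$ with $\int h\omega'\ne0$. Choose $g_1=\mathrm{id}$, $g_2=\mathrm{id}+u$ and $g_3=\mathrm{id}+v$ in $\mathcal G$ so that $\int_0^1v\,du$ is nonzero and has the sign of $\int h\omega'$. With indices modulo $3$, put $\ell_i=g_{i+1}g_i^{-1}$. Integration by parts gives
$$\sum_i\int_0^1(\ell_i-\mathrm{id})=\sum_i\Big(\int_0^1g_{i+1}\,dg_i-\tfrac12\Big)=\int_0^1v\,du.$$
Let $\lambda_i=\Lambda(\ell_i^a)$, and let $\bar\lambda$ be the mean of these three numbers. By (18) and (19), for small $\varepsilon$,
$$\int\omega\bar\lambda\,da\ge c\varepsilon^2,\qquad\int\omega\sum_i\lambda_i^2\,da=o(\varepsilon^2).\tag{21}$$

Define $s_1=0$ and $s_{i+1}=s_i+\bar\lambda-\lambda_i$, which is consistent modulo $3$. Put $\tilde g_i=g_i^ak_{s_i}$. By additivity and (16),
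$$\Lambda(\tilde g_{i+1}\tilde g_i^{-1})\ge\bar\lambda-C\sum_j\lambda_j^2,\qquad i=1,2,3.$$
By (21), the right-hand side is positive for some $a$ when $\varepsilon$ is small enough. Lemma 4.3 then provides points $x_1,x_2,x_3$ with $\langle Tx_i,x_{i+1}-x_i\rangle>0$ for $i=1,2,3$. So (ii) fails as well. $\square$

Part (ii) yields a characterization of superreflexivity. Indeed, a superreflexive space has an equivalent uniformly convex norm [8, 17]. The subdifferential of its square is cyclically monotone, and it is bounded and uniformly monotone on the unit ball. By [6, Theorem 3.10], condition (ii) holds for $T_f$ whenever $f$ is a cyclically pseudomonotone bifunction which is locally Lipschitz and pseudoconvex in its second variable.

The following example shows that the models of Lemma 4.3 can have a cubic modulus. Thus this method cannot reach the exponent $3$.

**Example 4.5.** Let $h(t)=t(1-t)$. For $g,k\in\mathcal G$ put $f(g,k)=\Lambda(kg^{-1})=\int_0^1g(1-g)\,d(k-g)$. With $u=g-k$, integration by parts gives
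$$-f(g,k)-f(k,g)=\frac12\int_0^1u^2\,d(g+k)\ge\frac12\int_0^1u^2\,|du|\ge\frac13\|g-k\|_\infty^3 .$$
The first integral is the two–sample Cramér–von Mises distance of Lehmann [16]. This identity suggested the bifunctions of Section 2.

## 5. Solvability of uniformly monotone equilibrium problems

We combine the two main theorems to decide, for every exponent other than $3$, whether reflexivity can be dropped from the existence theory.

**Corollary 5.1.** *Let $q\ge2$ and $q\ne3$. The following are equivalent.*

(i) $q<3$.

(ii) *Every Banach space which carries an everywhere defined $q$–monotone operator is superreflexive.*

(iii) *For every Banach space $\mathbb X$, every continuous $q$–monotone equilibrium bifunction $f:\mathbb X\times\mathbb X\to\mathbb R$ which is convex in its second variable, and every nonempty closed convex set $C\subseteq\mathbb X$, the problem $\mathrm{EP}(f,C)$ has a solution.*

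**Proof.** An everywhere defined monotone operator is bounded on some ball [19]. Hence (i) implies (ii) by Theorem 4.4.

Assume (ii), and let $f$ and $C$ be as in (iii). The operator $T_f$ has nonempty values. It is $q$–monotone, because $\langle x^*,y-x\rangle\le f(x,y)$ for $x^*\in T_f(x)$. Thus $\mathbb X$ is reflexive. For $a\in C$ and $a^*\in T_f(a)$ we have
$$f(x,a)\le-f(a,x)-c\|x-a\|^q\le\|a^*\|\,\|x-a\|-c\|x-a\|^q,$$
so $f(x,a)<0$ when $\|x\|$ is large. In a reflexive space, a continuous monotone equilibrium bifunction which is convex in its second variable and satisfies this coercivity condition has a solution on $C$ [3]. So (iii) holds.

Finally, let $q>3$ and take $\mathbb X$ and $T$ from Theorem 3.2. Choose $x^*$ outside the range of $T$ with $\|x^*\|<1$, and put
$$f(x,y)=\langle Tx-x^*,y-x\rangle.$$
This bifunction is continuous, $q$–monotone and affine in $y$. Suppose that $\bar x$ solves $\mathrm{EP}(f,B_{\mathbb X})$. Testing with $y=0$ gives $\|\bar x\|^q\le\langle x^*,\bar x\rangle$, so $\|\bar x\|<1$. Then $T\bar x=x^*$, which is impossible. Hence (iii) fails, already on the closed unit ball. $\square$
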